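# $s$ Quadratic Coded Bits Can Be Worth $\Omega(2^s/s)$ Linear Transmissions in Unicast Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharififar, Sadeghi and Aboutorab (2021) gave a unicast index coding instance on which a binary code outperforms every linear code. Only three of its coded bits are nonlinear, and all three are quadratic. We ask how many linear transmissions $s$ nonlinear bits can be worth when the rest of the code is linear and may have any length. The answer is $2^s$, up to a factor of $2s$. In any binary index code, $s$ nonlinear bits can be replaced by $2^s-1$ linear transmissions if vector coding is allowed. Conversely, for each $s\ge3$ we build a unicast instance with a scalar binary code of $R$ linear bits and $s$ bits of degree at most two, on which every vector linear code, over any finite field, has rate at least $R+2^{s-2}/s$. This gap is additive, since $R$ is much larger than $2^s$, and its proof does not use the characteristic of the field. We also show that two AND gates never improve on linear coding, so the three needed by the 2021 code are the minimum.

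## I. Introduction

In the index coding problem of Birk and Kol [1], [2], a server broadcasts a function of $m$ messages to users who each want one message and already hold some of the others. The problem is called unicast when every message is wanted by exactly one user.

Linear codes do not always give the shortest broadcast. Lubetzky and Stav [3] showed this for scalar linear codes, and Shanmugam *et al.* [4] extended their separation between fields to vector codes. The network of Dougherty *et al.* [5] led to groupcast instances on which all vector linear codes are suboptimal [6]. Blasiak *et al.* [7] made that gap polynomial, and Maleki *et al.* [8] obtained insufficiency for the unicast capacity region.

Sharififar *et al.* [9] then built a unicast instance with 36 users whose broadcast rate is attained by a scalar binary code and by no linear code. They later gave a version in characteristic three [10]. Recently, Chen [11] proved that it is undecidable whether nonlinear coding improves on an optimal linear index code.

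The code of [9] is almost linear. Nine of its twelve coded bits are linear. Each of the other three is a linear form plus a term
$$ab+bc+ca=(a+c)(b+c)+c, \tag{1}$$
which takes a single AND gate. This suggests measuring how much nonlinearity a code uses.

**Question:** *How many transmissions can a binary index code save over the best linear code if only $s$ of its coded bits are nonlinear? Could a code with less nonlinearity than that of [9] save anything?*

To our knowledge, this question has not been studied. The separations proved in [3], [4], [7] are at most quasi-polynomial in the length of the nonlinear code. We show that the largest saving is $2^{s-O(\log s)}$, and that quadratic bits already reach it. The construction replaces the triangle in (1) by a long odd cycle whose edges carry monomial weights.

### A. Summary of Contributions

1. We construct unicast instances on which $s$ quadratic bits save $\Omega(2^s/s)$ transmissions over all vector linear codes over all finite fields. Unlike the separations in [3]–[10], this one does not play one characteristic against another (Section V).
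2. We prove that $s$ nonlinear bits of any degree save at most $2^s-1-s$ transmissions (Section IV).
3. We prove that two AND gates, two quadratic bits, or one arbitrary nonlinear bit save nothing. More generally, $\mu\ge2$ AND gates save at most $\mu-2$ transmissions, and this order of growth is attained (Sections III and IV).

Several of our ideas have precedents. Insufficiency of linear network codes for reasons unrelated to the characteristic goes back to Chan and Grant [12]. Our code is related to two-server private information retrieval [13], [14] and to quadratic conditional disclosure of secrets [15]. Our final rank count resembles the lower bound for linear reconstruction in [16]. The upper bound uses the standard nonnegativity of the Fourier transform of an autocorrelation. That few AND gates imply closeness to an affine function is known for Boolean functions [17].

## II. System Model and Background

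### A. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb F_q$ for the field of size $q$, and $I$ for an identity matrix. For $a\in\mathbb Z_{\ge0}^n$, we put $z^a=z_1^{a_1}\cdots z_n^{a_n}$. The coefficient of $z^a$ in a polynomial $P$ is $[z^a]P$.

### B. System Model

A unicast instance $\mathcal I=\{A_i,\ i\in[m]\}$ has messages $x_1,\dots,x_m$, each made of $t$ symbols $x_{i,1},\dots,x_{i,t}$. User $i$ wants $x_i$ and knows the messages indexed by $A_i\subseteq[m]\setminus\{i\}$. Its interfering set is $B_i=[m]\setminus(A_i\cup\{i\})$.

### C. Binary Index Code

**Definition 1 (Binary Index Code).** A binary $(t,r)$ code for $\mathcal I$ is a map $\phi:\mathbb F_2^{mt}\to\mathbb F_2^r$ such that every user can recover its message from $\phi(x)$ and its side information. Its rate is $r/t$. It is scalar if $t=1$.

Let $\Delta_{\mathcal I}$ be the set of $d\in\mathbb F_2^{mt}$ such that, for some $i$, we have $d_i\ne0$ and $d_j=0$ for all $j\in A_i$. Then $\phi$ is a code if and only if
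$$\phi(x+d)\ne\phi(x)\qquad\text{for all }x\text{ and all }d\in\Delta_{\mathcal I}. \tag{2}$$
This is the confusion graph condition of [2].

### D. Linear Index Code

**Definition 2 (Linear Index Code).** A linear $(t,r)$ code over $\mathbb F_q$ is a matrix $H=[H_1|\cdots|H_m]$, with blocks of size $r\times t$, such that each user $i$ has a $t\times r$ matrix $D_i$ satisfying
$$D_iH_i=I,\qquad D_iH_j=0\quad\text{for all }j\in B_i. \tag{3}$$
The infimum of $r/t$ over these codes is $\lambda_{\mathcal I,q}$, and $\lambda_{\mathcal I}=\inf_q\lambda_{\mathcal I,q}$.

For a linear map over $\mathbb F_2$, conditions (2) and (3) are equivalent. The no-way connection of instances is their disjoint union, with no side information across the parts. For each $q$, its linear rate is the sum of the linear rates of the parts [7], [9].

### E. Measures of Nonlinearity

**Definition 3 (Nonlinear Bits and AND Gates).** A coded bit of $\phi$ is *nonlinear* if it is not an affine function of the message bits. It is *quadratic* if it has degree two. The code *uses $\mu$ AND gates* if $\phi$ is computed by a circuit with at most $\mu$ two-input AND gates and any number of XOR gates and constants. The decoders are unrestricted.

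**Definition 4 (Gain).** The gain of a binary $(t,r)$ code for $\mathcal I$ is $t\lambda_{\mathcal I}-r$. We consider three suprema of the gain, each over all unicast instances and all $t$:

- $G(s)$, over codes with at most $s$ nonlinear bits;
- $G_{\rm quad}(s)$, over codes with at most $s$ nonlinear bits, all quadratic;
- $G_{\rm and}(\mu)$, over codes that use $\mu$ AND gates.

Thus $s+G(s)$ is the largest number of linear transmissions that $s$ nonlinear bits can be worth.

## III. The Gain from Limited Nonlinearity

**Theorem 1.**

*(a) For every $s\ge3$,*
$$\frac{2^{s-1}}{s}\ \le\ s+G_{\rm quad}(s)\ \le\ s+G(s)\ \le\ 2^s-1 .$$

*(b) Consider binary codes whose rate is smaller than that of every linear code for the same instance. The least number of AND gates in such a code is three. Among such codes of degree two, the least number of nonlinear bits is also three.*

*(c) There is an absolute constant $\mu_0$ such that $\lfloor\mu/\mu_0\rfloor\le G_{\rm and}(\mu)\le\mu-2$ for every $\mu\ge2$.*

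*Proof.* We use Theorems 2–4 of the next two sections.

(a) The upper bound follows from Theorem 3, because $2^s-1-s$ is nondecreasing on the nonnegative integers. The lower bound follows from Theorem 4 by letting $h\to\infty$ and using $n\le s$.

(b) By Theorem 2, neither number can be less than three. By [9, Theorem 1], there is an instance with 36 users that has a scalar binary code of length 12, while every linear code over every finite field has rate greater than 12. That code has three nonlinear bits, all quadratic. By (1), it uses three AND gates.

(c) The upper bound is Theorem 2(a). For $s=h=9$, Theorem 4 gives an instance and a scalar code of some length $r$ such that $\lambda_{\mathcal I,q}\ge r+2^7/9-9>r+1$ for all $q$. Suppose this code uses $\mu_0$ AND gates. On the no-way connection of $k$ copies, the concatenated code uses $k\mu_0$ AND gates and has gain at least $k$. For $\mu<\mu_0$, the uncoded instance with one user has gain $0$. ∎

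### A. Prerequisite Material

**Lemma 1.** *Let $\phi$ be a binary $(t,r)$ code for $\mathcal I$, and let $W\subseteq\mathbb F_2^{mt}$ be a subspace of codimension $k$. Suppose $L:W\to\mathbb F_2^r$ is linear and*
$$\text{for each }d\in W\text{ there is an }x\text{ with }Ld=\phi(x+d)+\phi(x). \tag{4}$$
*Then $\mathcal I$ has a linear $(t,r+k)$ code over $\mathbb F_2$.*

*Proof.* Extend $L$ linearly to $\mathbb F_2^{mt}$, and append $k$ linear forms whose common kernel is $W$. Let $d\in\Delta_{\mathcal I}$. If $d\notin W$, one of the appended forms is nonzero at $d$. If $d\in W$, then $Ld\ne0$ by (2) and (4). So the new linear map satisfies (2). ∎

## IV. Replacing Nonlinear Bits by Linear Transmissions

We first treat very small amounts of nonlinearity, where the block length can be kept. We then treat any number of nonlinear bits.

**Theorem 2.** *Let $\phi$ be a binary $(t,r)$ code for $\mathcal I$.*

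*(a) If $\phi$ uses $\mu\ge2$ AND gates, then $\mathcal I$ has a linear $(t,r+\mu-2)$ code over $\mathbb F_2$.*

*(b) If $\phi$ has only one nonlinear bit, or only two and both are quadratic, then $\mathcal I$ has a linear $(t,r)$ code over $\mathbb F_2$.*

*Proof.* (a) Order the AND gates topologically. We linearize all but the last two by restricting the input to an affine subspace, one gate at a time.

Suppose the earlier gates are affine on the current subspace. Then both inputs of the next gate are affine there. If its first input is constant, the gate is already affine. Otherwise, restrict to the hyperplane on which that input is $0$. This process ends with a coset $x_0+W$, of codimension at most $\mu-2$, on which $\phi$ is computed with at most two AND gates.

For each remaining gate, choose bits $\alpha,\beta$ independently and uniformly. Replace the operation $(a,b)\mapsto ab$ by the affine operation
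$$(a,b)\mapsto ab+(a+\alpha)(b+\beta)=\beta a+\alpha b+\alpha\beta .$$
Fix $x\in x_0+W$. On the inputs that a gate receives in the original circuit, its replacement is correct with probability $3/4$. These events are independent. So the new circuit outputs $\phi(x)$ with probability at least $9/16$.

Hence some affine map $\psi$ agrees with $\phi$ on a set $T$ containing more than half of $x_0+W$. For every $d\in W$, the sets $T$ and $T+d$ meet. The linear part of $\psi$ therefore satisfies (4), and Lemma 1 applies.

(b) We use Lemma 1 with $W=\mathbb F_2^{mt}$. On the affine coded bits, we let $L$ be their linear part, so that (4) holds in those coordinates for every $x$.

Suppose there is one nonlinear bit $f$. The vectors $d$ for which $f(x+d)+f(x)$ does not depend on $x$ form a subspace, and this constant is a linear function of $d$. Extend it to a linear form on $W$. For $d$ outside the subspace, $f(x+d)+f(x)$ takes both values. Thus (4) holds.

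Now suppose there are two quadratic bits $f_1,f_2$. We may assume they vanish at $0$. Put $f_3=f_1+f_2$. Let $K_j$ be the radical of the bilinear form $f_j(x+d)+f_j(x)+f_j(d)$. Then $f_j$ is linear on $K_j$. Prescribe a linear form $\Theta$ on three subspaces of $W\oplus W$ by
$$\Theta(d,0)=f_1(d)\ \ (d\in K_1),\qquad \Theta(0,d)=f_2(d)\ \ (d\in K_2),\qquad \Theta(d,d)=f_3(d)\ \ (d\in K_3).$$
A relation $(d_1,0)+(0,d_2)+(d_3,d_3)=0$ forces $d_1=d_2=d_3$, and then the three prescribed values sum to zero. So $\Theta$ extends linearly to $W\oplus W$. Put $L_1d=\Theta(d,0)$ and $L_2d=\Theta(0,d)$.

For fixed $d$, the pairs $\big(f_1(x+d)+f_1(x),\,f_2(x+d)+f_2(x)\big)$ form an affine subspace of $\mathbb F_2^2$. The three nonzero linear forms on $\mathbb F_2^2$ correspond to $j=1,2,3$. The $j$-th form is constant on this subspace exactly when $d\in K_j$, and its value is then $f_j(d)$. The pair $(L_1d,L_2d)$ satisfies all these equations, so it lies in the subspace. This proves (4). ∎

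**Theorem 3.** *If $\mathcal I$ has a binary $(t,r)$ code with $s$ nonlinear bits, then*
$$t\,\lambda_{\mathcal I,2}\le (r-s)+2^s-1 .$$

*Proof.* Let $H$ be the linear part of the $r-s$ affine bits, and let $V=\ker H$. The code takes at most $2^s$ values on $V$. So it is constant on some $S\subseteq V$ with $|V|/|S|\le2^s$.

***Step 1:*** *A list of linear forms.* For each linear form $\chi$ on $V$, define the nonnegative integer
$$n_\chi=\Big(\sum_{x\in S}(-1)^{\chi(x)}\Big)^2,$$
and put $\tau=n_0=|S|^2$. By orthogonality of characters, for $d\in V$,
$$\sum_\chi n_\chi(-1)^{\chi(d)}=|V|\cdot\big|\{(x,x')\in S^2:\ x+x'=d\}\big|. \tag{5}$$
List each nonzero $\chi$ exactly $n_\chi$ times, as $\chi_1,\dots,\chi_N$. Extend each one to a linear form on $\mathbb F_2^{mt}$. Taking $d=0$ in (5) gives
$$N=|V||S|-\tau\le(2^s-1)\tau. \tag{6}$$

***Step 2:*** *Each wanted bit is served by many forms.* Fix a user $i$ and a position $j\in[t]$. Let $V_i$ consist of the $d\in V$ that vanish on the messages in $A_i$. A linear form vanishes on $V_i$ exactly when it is a combination of rows of $H$ and bits known to user $i$. Call such a form *available*.

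Suppose $x_{i,j}$ is not available. Then the set $\{d\in V_i:d_{i,j}=1\}$ is nonempty and lies in $\Delta_{\mathcal I}$. By (2), the right side of (5) vanishes on this set.

The average of $(-1)^{\chi(d)}$ over this set is $1$ if $\chi$ vanishes on $V_i$, is $-1$ if $\chi$ agrees with $x_{i,j}$ on $V_i$, and is $0$ otherwise. Averaging (5) therefore gives
$$\sum_{\chi:\ \chi=x_{i,j}\text{ on }V_i}n_\chi\ =\sum_{\chi:\ \chi=0\text{ on }V_i}n_\chi\ \ge\ \tau .$$
So $\chi_k+x_{i,j}$ is available for at least $\tau$ indices $k$.

***Step 3:*** *The linear code.* Let $q\ge\max(N,2)$ be a power of two, and choose distinct $\gamma_1,\dots,\gamma_N\in\mathbb F_q$. Replace each message bit $x_{i,j}$ by a polynomial of degree less than $\tau$ over $\mathbb F_q$. The server sends the $r-s$ polynomials $Hx$. For each $k\in[N]$, it also sends the value of the polynomial $\chi_k(x)$ at $\gamma_k$.

If $x_{i,j}$ is available, user $i$ computes it directly. Otherwise, by Step 2, the user obtains its values at $\tau$ distinct points and interpolates. This is a linear $(t\tau,\,(r-s)\tau+N)$ code over $\mathbb F_q$, and hence a linear code of the same rate over $\mathbb F_2$. Now apply (6). ∎

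## V. The Index Coding Instance $\mathcal I_{s,h}$

Fix $s\ge3$ and $h\ge1$. Let $n$ be whichever of $s-1$ and $s$ is odd, so that $n\ge3$. Indices in $[n]$ are read modulo $n$, and $e_1,\dots,e_n$ are the unit vectors of $\mathbb Z^n$. Let
$$U=\{0,1,\dots,2h-1\}^{s-1},\qquad M=|U|=(2h)^{s-1}.$$
We regard $U$ as a subset of $\mathbb Z^n$, appending a zero coordinate if $n=s$.

Each $u\in U$ has a unique expression $u=2v+c$ with $v\in\mathbb Z^n$ and $c=c(u)\in\{0,1\}^n$. For $i\in[n]$, define
$$J_i=\{i+1,\,i+3,\dots,\,i+n-2\},\qquad a_i(u)=v+\sum_{j\in J_i}c_je_j .$$
The sets $J_i$, $J_{i+1}$ and $\{i\}$ partition $[n]$. Therefore
$$a_i(u)+a_{i+1}(u)+c_ie_i=u\qquad\text{for all }i\in[n]. \tag{7}$$

Let $\Lambda_i=\{a_i(u):u\in U\}$. For $j\le s-1$, coordinate $j$ of $a_i(u)$ takes $h+1$ values if $j\in J_i$, and $h$ values otherwise. Since $|J_i|=(n-1)/2$,
$$\Lambda:=\sum_{i=1}^n|\Lambda_i|\ \le\ n\,h^{s-1}(1+1/h)^{(n-1)/2}. \tag{8}$$

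The instance $\mathcal I_{s,h}$ has the following messages for each $w\in U$:
$$y_{w,0},\,y_{w,1},\dots,y_{w,n}\qquad\text{and}\qquad x_{w,i,a}\quad(i\in[n],\ a\in\Lambda_i).$$
Each message is wanted by one user, whom we name after it. For $w\in U$ and $i\in[n]$, put
$$C_{w,i}=\{y_{w,0},\dots,y_{w,n}\}\cup\{x_{w,i,a}:a\in\Lambda_i\}.$$
The side information is as follows.

- For $w\in U$ and $i\in[n]$, user $y_{w,i}$ and each user $x_{w,i,a}$ know exactly the other messages of $C_{w,i}$.
- For $u\in U$, user $y_{u,0}$ knows $y_{u,1},\dots,y_{u,n}$. It also knows every $x_{w,i,a}$ with $a\ne a_i(u)$, for all $w\in U$ and $i\in[n]$. It knows nothing else.

**Theorem 4.** *The unicast instance $\mathcal I_{s,h}$ has a scalar binary code consisting of $nM$ linear bits and $s$ bits of degree at most two. For every prime power $q$,*
$$\lambda_{\mathcal I_{s,h},q}\ \ge\ nM+\frac{2^{s-1}}{n\,(1+1/h)^{(n-1)/2}} .$$
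*For $h=s$, the instance has $2^{O(s\log s)}$ users, and the right side is at least $nM+2^{s-2}/s$.*

The code is given in Proposition 1. The lower bound follows from Proposition 2 and (8). The last sentence holds because there are $M(n+1+\Lambda)$ users and $(1+1/s)^{(n-1)/2}<\sqrt e<2$.

### A. The Quadratic Code

For $c\in\{0,1\}^n$ and polynomials $X_1,\dots,X_n\in\mathbb F_2[z_1,\dots,z_n]$, define
$$Q_c(X_1,\dots,X_n)=\sum_{i=1}^n z_i^{c_i}X_iX_{i+1}.$$
For $n=3$ and $c=0$, this is the form in (1).

**Lemma 2.** *Let $u\in U$, $c=c(u)$ and $b\in\mathbb F_2$. Then*
$$Q_c\big(X_1+bz^{a_1(u)},\dots,X_n+bz^{a_n(u)}\big)=Q_c(X_1,\dots,X_n)+b\,z^u .$$

*Proof.* We may take $b=1$. Write $a_i=a_i(u)$ and expand the left side. By (7), the terms linear in $X_i$ have total coefficient
$$z_i^{c_i}z^{a_{i+1}}+z_{i-1}^{c_{i-1}}z^{a_{i-1}}=z^{u-a_i}+z^{u-a_i}=0 .$$
Again by (7), the terms free of $X_1,\dots,X_n$ sum to $nz^u$. This equals $z^u$ because $n$ is odd. ∎

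Lemma 2 is an instance of a classical fact about quadratic forms of odd dimension in characteristic two [18]. The shift is the vector of Pfaffians of the polar form, and $z^u$ is the corresponding half-discriminant. What matters here is that $z^u$ takes $(2h)^{s-1}$ values, while each $z^{a_i(u)}$ takes only about $h^{s-1}$.

**Proposition 1.** *$\mathcal I_{s,h}$ has a scalar binary code with $nM$ linear bits and $s$ bits of degree at most two.*

*Proof.* Put
$$P_0=\sum_{i=1}^nX_iX_{i+1},\qquad P_j=(z_j+1)X_jX_{j+1}\quad(j\in[s-1]).$$
We have $z_j^{c_j}=1+c_j(z_j+1)$. So for every $c=c(u)$,
$$Q_c=P_0+\sum_{j=1}^{s-1}c_jP_j. \tag{9}$$
From the message bits, form
$$Y_w=\sum_{j=0}^n y_{w,j},\qquad X_{w,i}=\sum_{a\in\Lambda_i}x_{w,i,a}z^a,\qquad X_w=(X_{w,1},\dots,X_{w,n}).$$
The server sends the $nM$ linear bits
$$\ell_{w,i}=Y_w+\sum_{a\in\Lambda_i}x_{w,i,a}\qquad(w\in U,\ i\in[n])$$
and the $s$ bits
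$$f_j=\sum_{w\in U}[z^w]\,P_j(X_w)\qquad(j=0,1,\dots,s-1).$$
Each $f_j$ has degree at most two in the message bits.

The bit $\ell_{w,i}$ is the sum of the messages in $C_{w,i}$. So user $y_{w,i}$ and the users $x_{w,i,a}$ decode from it.

Now consider user $y_{u,0}$, and let $c=c(u)$. For every $w$ and $i$, it removes its side information from $\ell_{w,i}$ and obtains $x_{w,i,a_i(u)}+Y_w$. It knows all the other coefficients of $X_{w,i}$. Hence it knows the polynomial
$$\widetilde X_{w,i}=X_{w,i}+Y_w\,z^{a_i(u)} .$$
By Lemma 2, $Q_c(\widetilde X_w)=Q_c(X_w)+Y_wz^u$. Take the coefficient of $z^w$, sum over $w$, and use (9). This gives
$$\sum_{w\in U}[z^w]\,Q_c(\widetilde X_w)=f_0+\sum_{j=1}^{s-1}c_jf_j+Y_u .$$
The user can compute the left side and has received the bits $f_j$. So it finds $Y_u$. Subtracting $y_{u,1},\dots,y_{u,n}$ gives $y_{u,0}$. ∎

### B. The Lower Bound for Linear Codes

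**Proposition 2.** *Every linear $(t,r)$ code for $\mathcal I_{s,h}$, over any finite field, satisfies $r/t\ge nM+M/\Lambda$.*

*Proof.* For a message $p$, write $H(p)$ and $D(p)$ for the matrices in (3). We regard them as matrices over the algebraic closure $\mathbb F$ of the field.

***Step 1:*** *Merging encoders and decoders.* For scalars $\xi,\eta$ to be chosen, define
$$G_w=\sum_{j=0}^n\xi_{w,j}H(y_{w,j}),\qquad D_{w,i}=\eta_{w,i}D(y_{w,i})+\sum_{a\in\Lambda_i}\eta_{w,i,a}D(x_{w,i,a}),\qquad E_u=D(y_{u,0}).$$
Consider all the $t\times t$ matrices
$$D_{w,i}G_w,\qquad D_{w,i}H(x_{w,i,a}),\qquad E_uG_u .$$
By (3), each one equals $I$ for a suitable choice of the scalars in $\{0,1\}$. So each determinant is a nonzero polynomial in the scalars. Since $\mathbb F$ is infinite, we can fix the scalars so that all these matrices are invertible.

Multiply each $D_{w,i}$ and each $E_u$ on the left by an invertible matrix so that $D_{w,i}G_w=I$ and $E_uG_u=I$. Then put
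$$G_{w,i,a}=H(x_{w,i,a})\,\big(D_{w,i}H(x_{w,i,a})\big)^{-1}.$$

Every decoder appearing in $D_{w,i}$ annihilates $H(p)$ for $p\notin C_{w,i}$. The decoder $E_u$ annihilates $H(y_{w,j})$ for $w\ne u$, and $H(x_{w,i,a_i(u)})$ for all $w$ and $i$. With $\delta$ the Kronecker symbol, we obtain
$$D_{w',i'}\,G_w=\delta_{w'w}I,\qquad D_{w',i'}\,G_{w,i,a}=\delta_{w'w}\delta_{i'i}I, \tag{10}$$
$$E_u\,G_w=\delta_{uw}I,\qquad E_u\,G_{w,i,a_i(u)}=0. \tag{11}$$

***Step 2:*** *The dimensions beyond $nMt$.* Stack all the matrices $D_{w,i}$ into an $nMt\times r$ matrix $D$. By (10), choosing one $G_{w,i,a}$ for each pair $(w,i)$ gives a right inverse of $D$. Hence
$$\rho:=\dim\ker D=r-nMt .$$
Let $\Pi$ be a projection of $\mathbb F^r$ onto $\ker D$. It has rank $\rho$.

Put $F_{w,1,a}=G_w-G_{w,1,a}$, and $F_{w,i,a}=-G_{w,i,a}$ for $i\ge2$. For $u,w\in U$, define
$$Z_{u,w}=\sum_{i=1}^nF_{w,i,a_i(u)}=G_w-\sum_{i=1}^nG_{w,i,a_i(u)} .$$
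By (10), $DZ_{u,w}=0$, so $\Pi Z_{u,w}=Z_{u,w}$. By (11), $E_uZ_{u,w}=\delta_{uw}I$. Therefore
$$\delta_{uw}I=\sum_{i=1}^nE_u\,\Pi\,F_{w,i,a_i(u)}\qquad\text{for all }u,w\in U. \tag{12}$$

***Step 3:*** *Counting ranks.* Fix $i\in[n]$ and $a\in\Lambda_i$. Let $E^{i,a}$ be the $Mt\times r$ block column whose $u$-th block is $E_u$ if $a_i(u)=a$, and $0$ otherwise. Let $F^{i,a}$ be the $r\times Mt$ block row whose $w$-th block is $F_{w,i,a}$. Then (12) says that
$$\sum_{i=1}^n\ \sum_{a\in\Lambda_i}E^{i,a}\,\Pi\,F^{i,a}$$
is the identity matrix of size $Mt$. The sum has $\Lambda$ terms, each of rank at most $\rho$. Thus $Mt\le\Lambda(r-nMt)$, which is the claim. ∎

**Remark 1.** The instance of [9] joins a part that needs characteristic two to a part that needs odd characteristic, and [9, Remark 1] attributes the insufficiency of linear coding to this dependence on the field. Proposition 2 is a single dimension count that holds unchanged over every field.

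**Remark 2.** Lemma 2 also gives a two-server private information retrieval scheme for a database $(b_w)_{w\in U}$ of $M$ bits. To read $b_u$, send a uniformly random $X$, with $X_i$ supported on $\Lambda_i$, to one server. Send $(X_i+z^{a_i(u)})_{i}$ to the other. Each server returns the $s$ bits $\sum_wb_w[z^w]P_j$, evaluated at its query. Each query is uniform, and (9) and Lemma 2 recover $b_u$ from the answers.

For $h=s$, a query has at most $4sM/2^s$ bits. So in the known lower bound $M/2^{O(s)}$ on the query length [19], the exponential dependence on the answer length cannot be removed.

## VI. Concluding Remarks

Alongside an unrestricted number of linear bits, $s$ nonlinear bits of a binary index code are worth at most $2^s-1$ linear transmissions. Quadratic bits come within a factor of $2s$ of this limit. At the other end of the scale, the code of [9] uses the fewest AND gates, and the fewest quadratic bits, that can outperform linear coding.

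The gain in Theorem 4 is additive. The linear part of our code is long, so the theorem does not give a large ratio between the linear rate and the broadcast rate.

Two questions remain open. The first is the exact order of $G(s)$, which lies between $2^s/s$ and $2^s$. The second is whether two nonlinear bits of unrestricted degree can ever help; Theorem 3 gives only $G(2)\le1$.
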